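\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Eb}{{\mathbf{E}}}
\newcommand{\Pb}{{\mathbb{P}}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\begin{document}
\title{The Exact Nonuniform Convergence Bound in the Central Limit Theorem for $|x|\geq 6$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be the distribution function of a standardized sum of independent random variables with finite third-order Lyapunov ratio $L$. For every $|x|\geq 6$ we find the least factor $D$ such that $|F(x)-\Phi(x)|\leq DL$ for all such sums:
\[ D=\frac{|x|}{1+x^4}\left(1-(1+x^2)\Phi(-|x|)\right). \]
The extremal sum consists of one two-point summand. Consequently, the best constant $C(t)$ in the bound $|F(x)-\Phi(x)|\leq C(t)L|x|^{-3}$, $|x|\geq t$, equals $1$ for all $t\geq 6$. This proves a conjecture of Bentkus in that range. For smaller $t$ we obtain upper bounds, including $C(3.18)\leq 3.9$, $C(4)\leq 1.6$ and $C(5)\leq 1.11$.
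\end{abstract}

\section{Introduction}
The normal approximation is often applied at a single point far from the origin. There a uniform error bound may be much larger than the probability being estimated, and one wants to know the worst possible error at the point itself.

Let $X_1,\ldots,X_n$ be independent random variables with $\sigma_i^2=\Eb X_i^2$, $\beta_i=\Eb|X_i|^3$ and
\begin{equation}\label{eq:cond}
 \Eb X_i=0,\qquad \sum_{i=1}^n\sigma_i^2=1,\qquad L=\sum_{i=1}^n\beta_i<\infty.
\end{equation}
Put $S=X_1+\cdots+X_n$ and $F(x)=\Pb(S\leq x)$. We write $Z$ for a standard normal variable, $\Phi$ and $\varphi$ for its distribution function and density, and $\bP=1-\Phi$.

The Berry-Esseen Theorem, with the constant from \cite{She10}, gives
\begin{equation}\label{eq:be}
 |F(x)-\Phi(x)|\leq 0.56L.
\end{equation}

Nagaev \cite{Nag65}, for identically distributed summands, and Bikelis \cite{Bik66}, in general, obtained the bound $CL/(1+|x|^3)$. Shevtsova \cite{She17} proved it with $C=17.36$ and $C=21.82$, respectively; see \cite{She20} for a survey.

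We study the least number $C(t)$ such that, for all $n$ and all summands satisfying (\ref{eq:cond}),
\begin{equation}\label{eq:Ct}
 |F(x)-\Phi(x)|\leq C(t)\,\frac{L}{|x|^3}\qquad\text{if } |x|\geq t.
\end{equation}
For identically distributed summands and $t\geq 3.18$, Nikulin \cite{Nik10} extended the method of Michel \cite{Mic81} and computed admissible constants in (\ref{eq:Ct}). They decrease from $28.4057$ to the limit $1+e$. He also observed that the limit is at most $1$ when $n$ is fixed.

Two other results point to the value $1$. Working on a problem of Kolmogorov, Chistyakov \cite{Chi94} proved that the supremum of $|x|^3|F(x)-\Phi(x)|/L$ tends to $1$ if first $L\to0$ and then $|x|\to\infty$. Bentkus \cite{Ben94} showed that for $n=1$ the best constant in (\ref{eq:Ct}), taken over all $x\neq0$, is $1$. He conjectured that this constant is valid for every $n$ (see \cite[Section~3.1]{Pin13a}).

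We prove the conjecture for $|x|\geq6$, with no restriction on $n$ or $L$, by finding the exact worst-case ratio $|F(x)-\Phi(x)|/L$ at each such point.

\section{Main Results}
For $x>0$ let $\xi_x$ take the value $x$ with probability $1/(1+x^2)$ and the value $-1/x$ otherwise. These laws were used for lower bounds in \cite{Pin13a} and \cite{She20}. We have $\Eb\xi_x=0$, $\Eb\xi_x^2=1$ and
\begin{equation}\label{eq:D}
 \frac{\Pb(\xi_x\geq x)-\bP(x)}{\Eb|\xi_x|^3}=D(x):=\frac{x}{1+x^4}\left(1-(1+x^2)\bP(x)\right).
\end{equation}
Since $x^4(1+x^4)(1+x^2)\bP(x)<1$ for $x\geq6$,
\begin{equation}\label{eq:Dsize}
 0.999<1-x^{-4}\leq x^3D(x)<1\qquad\text{if } x\geq 6.
\end{equation}

\begin{thm}\label{th:exact}
Under conditions (\ref{eq:cond}),
\begin{equation}\label{eq:main}
 |F(x)-\Phi(x)|\leq D(|x|)\,L\qquad\text{if } |x|\geq6,
\end{equation}
and the same holds with $F(x-)$ in place of $F(x)$. For $x\geq6$, the equality $\Pb(S\geq x)-\bP(x)=D(x)L$ holds if and only if one summand is distributed as $\xi_x$ and all the others vanish. In particular,
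\[ C(t)=1\qquad\text{for all } t\geq6. \]
\end{thm}

Taking $n=1$ and $X_1=\pm\xi_{x'}$ with $x'\downarrow|x|$ shows that the factor $D(|x|)$ cannot be lowered at any point of this range, even for the class of identically distributed summands with arbitrary $n\geq1$.

\begin{thm}\label{th:table}
The function $C(t)$ satisfies the upper bounds in the second row of Table~\ref{tb:one}.
\end{thm}

\begin{table}[ht]
\caption{Upper bounds for the constant in (\ref{eq:Ct}). No value below $1$ is possible.}\label{tb:one}
\begin{center}
\begin{tabular}{l|ccccc}
 $t$ & 3.18 & 3.5 & 4 & 5 & 6\\
\hline
 This paper, independent summands & 3.9 & 2.7 & 1.6 & 1.11 & \textbf{1}\\
 \cite{Nik10}, identical distributions & 28.41 & 25.92 & 22.19 & 16.03 & 11.81
\end{tabular}
\end{center}
\end{table}

The plan of the proof is as follows. We fix $n$ and choose the summands and the point $x\geq t$ that give the largest normalized error. Optimality implies that $\Pb(S\geq x\mid X_i=y)$ equals an explicit piecewise cubic function of $y$ on the support of $X_i$. Then there are two possibilities:
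\renewcommand{\labelenumi}{A\arabic{enumi})}
\begin{enumerate}
 \item \texttt{a large summand}: some $X_i$ can exceed a fixed fraction of $x$. In the setting of Theorem~\ref{th:table} this is excluded by Lemma~\ref{lm:ends}. In the setting of Theorem~\ref{th:exact} it forces all other summands to vanish, see Lemma~\ref{lm:large};
 \item \texttt{small summands}: no $X_i$ exceeds that level. This is impossible, see Lemma~\ref{lm:small}.
\end{enumerate}

The numerical conditions on the parameters are collected in the following algorithm. It uses the function
\[ I(z)=\Eb(Z+z)_+^3=(z^2+2)\varphi(z)+z(z^2+3)\Phi(z), \]
where $z_\pm=\max\{\pm z,0\}$.

\medskip
\noindent\textbf{Algorithm 1.} (for checking the parameters in Table~\ref{tb:two})
\renewcommand{\labelenumi}{\arabic{enumi}:}
\begin{enumerate}
\item Enter $t$, a level $K_0$, a number $h\in[0.6,t/2]$, and an interval $[L_1,L_2]\subset(0,h]$ with $L_1\leq0.027$;
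\item if $t\leq5$, check that
\begin{equation}\label{eq:c1}
 K_0(1-d/t)^3(1+d^2)\geq1\qquad\text{for } 0\leq d\leq t-h;
\end{equation}
\item check that
\begin{equation}\label{eq:c2}
 15t^3e^{25/8-5t/2}\leq K_0,\qquad t^3\bP(t)\leq K_0L_1;
\end{equation}
\item check that
\begin{equation}\label{eq:c3}
 \bP(t-v)+0.57L_1\leq K_0(v/t)^3\qquad\text{for } v=0.6 \text{ and } v=h;
\end{equation}
\item check that $L_2=h$ or $(K_0-1)L_2\geq0.8$;
\item split $[L_1,L_2]$ into intervals $[\ell_1,\ell_2]$. For each of them choose $a<t$, put $\varsigma=\sqrt{1-\ell_1/h}$, $\lambda=\ell/h^3$,
\begin{equation}\label{eq:M}
 M(\ell)=\varsigma^3e^{-\lambda}\sum_{j\geq0}\frac{\lambda^j}{j!}\,I\!\left(\frac{h(j-\lambda)-a}{\varsigma}\right),
\end{equation}
and check that
\begin{equation}\label{eq:c4}
 R(\ell):=\frac{t^3}{\ell}\left(\frac{M(\ell)}{(t-a)^3}-\bP(t)\right)\leq K_0
 \qquad\text{for } \ell=\ell_1 \text{ and } \ell=\ell_2.
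\end{equation}
\end{enumerate}

\begin{table}[ht]
\caption{Parameters that pass Algorithm 1. For each $t$, the interval $[L_1,L_2]$ is the union of the listed intervals $[\ell_1,\ell_2]$.}\label{tb:two}
\begin{center}
\begin{tabular}{c|cc|ccc|cc}
 $t$ & $K_0$ & $h$ & $\ell_1$ & $\ell_2$ & $a$ & $R(\ell_1)\leq$ & $R(\ell_2)\leq$\\
\hline
 3.18 & 3.9 & 1.2 & 0.027 & 0.28 & 2.2 & 3.85 & 2.60\\
 3.5 & 2.7 & 1.5 & 0.02 & 0.48 & 2.6 & 2.60 & 2.50\\
 4 & 1.6 & 2 & 0.0088 & 0.25 & 3.1 & 1.56 & 1.30\\
   &     &   & 0.25 & 1.34 & 2 & 0.85 & 1.20\\
 5 & 1.11 & 2.5 & 0.003 & 2.5 & 3 & 1.08 & 1.06\\
 6 & 0.98 & 3 & 0.0015 & 3 & 3.2 & 0.66 & 0.64
\end{tabular}
\end{center}
\end{table}

\begin{remark}
Only finitely many values have to be computed. The derivative of the left side of (\ref{eq:c1}) has the sign of $2td-5d^2-3$. Its minimum is therefore at $d=t-h$ or at $d=(t-\sqrt{t^2-15})/5$, and the four minima are at least $1.03$, $1.06$, $1$ and $1.002$. The first expression in (\ref{eq:c2}) is at most $3.88$, $2.33$, $1$, $0.16$ and $0.03$, respectively. For $v=0.6$, the left side of (\ref{eq:c3}) is at most $0.0204$, $0.0133$, $0.00536$, $0.00172$ and $0.00086$. The series (\ref{eq:M}) converges quickly because $\lambda<0.17$ throughout. The level $0.98$ in the last row is auxiliary and is not a bound for $C(6)$.
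\end{remark}

\section{Proofs}
Besides (\ref{eq:be}), we use Cantelli's inequality: $\Pb(Y\geq d)\leq\tau^2/(\tau^2+d^2)$ if $d>0$, $\Eb Y=0$ and $\Eb Y^2=\tau^2$. We also use three results of Pinelis. For any $Y$ with a finite third moment \cite[Theorem~2.3]{Pin13c},
\begin{equation}\label{eq:center}
 \Eb|Y-\Eb Y|^3\leq\tfrac{17+7\sqrt7}{27}\,\Eb|Y|^3\leq1.3156\,\Eb|Y|^3.
\end{equation}
Let $Y$ be a finite sum of independent centered variables $Y_i$, let $\tau^2=\Eb Y^2$, and let $a\in\mathbb R$. Then \cite[Theorem~1]{Pin13b}
\begin{equation}\label{eq:ros}
 \Eb(Y-a)_+^3\leq\Eb(\tau Z-a)_+^3+\sum\Eb(Y_i)_+^3.
\end{equation}
If, in addition, $Y_i\leq h$, $\sum\Eb(Y_i)_+^3\leq\ell$ and $\tau^2\leq\varsigma^2+\ell/h$ for some $h,\ell,\varsigma>0$, then by the main result of \cite{Pin14}
\begin{equation}\label{eq:bh}
 \Eb(Y-a)_+^3\leq\Eb\left(\varsigma Z+h(N_\lambda-\lambda)-a\right)_+^3.
\end{equation}
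Here $N_\lambda$ is Poisson with mean $\lambda=\ell/h^3$ and is independent of $Z$, so the right side is the series (\ref{eq:M}). The use of (\ref{eq:bh}) for nonuniform bounds was proposed in \cite{Pin13a}.

The first lemma follows the classical scheme of truncation and exponential tilting (\cite{Nag65}, \cite{Mic81}, \cite{Nik10}).

\begin{lemma}\label{lm:trunc} (\texttt{Truncation})
Assume (\ref{eq:cond}) with $L\leq0.027$. Let $Y_i=\min\{X_i,0.6\}$ and $T=\sum Y_i$. Then, for $x\geq3.18$,
\[ |\Pb(T\geq x)-\bP(x)|\leq15Le^{25/8-5x/2}, \]
and the same holds for $\Pb(T>x)$.
\end{lemma}
\textit{Proof:} Put $s=5/2$ and omit the index $i$. We have the pointwise bounds
\begin{gather*}
 |e^{sY}-1-sX-s^2X^2/2|\leq4|X|^3,\qquad 0\leq X-Y\leq0.412|X|^3,\\
 -3.125|X|^3\leq Ye^{sY}-X-sX^2\leq5.51|X|^3,\qquad |Y|^3e^{sY}\leq e^{1.5}|X|^3,\\
 Y^2e^{sY}\leq X^2+5.81|X|^3,\qquad Y^2+sY^3\geq X^2-2.5|X|^3.
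\end{gather*}
For $X\leq0$ they follow from Taylor's formula. On $(0,0.6]$ the Taylor remainders divided by $X^3$ increase, so it suffices to check $X=0.6$. For $X>0.6$ use that case together with $X-0.6\leq0.412X^3$ and $X^2-0.36\leq0.642X^3$.

Let $m=\Eb e^{sY}$. Then $1-1.03\beta\leq m\leq1+3.125\sigma^2+4\beta$. As $\sigma^3\leq\beta\leq0.3^3$, we get
\[ 1/m\leq1.029,\qquad -0.1\beta\leq\sigma^2(m-1)\leq1.3\beta. \]
Let $\widetilde Y$ have the law $m^{-1}e^{sy}\Pb(Y\in dy)$. The bounds above and (\ref{eq:center}) give
\[ |\Eb\widetilde Y-s\sigma^2|\leq6.6\beta,\qquad \Var\widetilde Y\leq\sigma^2+6.1\beta,\qquad
 \Eb|\widetilde Y-\Eb\widetilde Y|^3\leq6.07\beta. \]
If $Y'$ is an independent copy of $Y$, then, since $-0.412\beta\leq\Eb Y\leq0$,
\begin{align*}
 m^2\Var\widetilde Y&=\tfrac12\Eb(Y-Y')^2e^{s(Y+Y')}\\
 &\geq\Eb(Y^2+sY^3)-(\Eb Y)^2-s\,\Eb Y\,\Eb Y^2\geq\sigma^2-2.51\beta.
\end{align*}
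With $m^{-2}\geq1-2(m-1)$, this yields $\Var\widetilde Y\geq\sigma^2-5.3\beta$.

Let $\widetilde T$ be the sum of independent variables $\widetilde Y_i$, with mean $\mu$ and variance $\delta^2$. Then $|\mu-s|\leq6.6L$, $\delta^3\geq0.7932$ and $|\log\delta^2|\leq6.2L$. We apply (\ref{eq:be}) at both ends of an interval and then change the variance and the mean of the normal law. The probabilities that $\widetilde T$ and $Z+s$ give to any interval thus differ by at most
\[ \frac{1.12\cdot6.07L}{\delta^3}+\frac{|\log\delta^2|}{\sqrt{2\pi e}}+\frac{|\mu-s|}{\sqrt{2\pi}}\leq12.71L. \]

Put $r=e^{-s^2/2}\prod m_i$. Clearly $\log r\leq4L$. For $z=3.125\sigma^2-4\beta$ we have $\log m\geq\log(1+z)\geq z-z^2\geq z-3\beta$, so $\log r\geq-7L$. Hence $r\leq1.115$ and $|r-1|\leq7L$. Finally,
\begin{align*}
 \Pb(T\geq x)&=re^{s^2/2}\int_x^\infty se^{-sy}\,\Pb(x\leq\widetilde T\leq y)\,dy,\\
 \bP(x)&=e^{s^2/2}\int_x^\infty se^{-sy}\,\Pb(x\leq Z+s\leq y)\,dy,
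\end{align*}
and $\bP(x)\leq0.092e^{s^2/2-sx}$ for $x\geq3.18$. The result follows because $1.115\cdot12.71+7\cdot0.092<15$. The proof for $\Pb(T>x)$ is the same. $\blacksquare$

\begin{lemma}\label{lm:mom} (\texttt{Moments})
Let $X$ be bounded, with $\Eb X=0$ and $X\geq-u$. Put $J=\Eb X|X|$. Then
\[ \Eb X|X|^3-3J\,\Eb X^2\leq\Eb X_+^4,\qquad J\geq-0.172u^2. \]
\end{lemma}
\textit{Proof:} We may assume that $m=\Eb X_+=\Eb X_->0$. Put $s=\Eb X_+^2$ and $r=\Eb X_-^2$, so that $J=s-r$. By the Cauchy-Schwarz inequality, $m^2/s+m^2/r\leq\Pb(X\neq0)\leq1$. By H\"older's inequality,
\[ \Eb X_-^4\geq\frac{r^3}{m^2}\geq\frac{r^2(r+s)}{s}\geq3(r-s)(r+s), \]
which is the first claim. Next, $r\leq um$ gives $u^2\geq r(r+s)/s$. The second claim now follows from $s^2-0.828rs+0.172r^2\geq0$. $\blacksquare$

\subsection{Extremal sums}
Fix $n$ and a value of $t$ from Table~\ref{tb:two}, with its parameters. Put $w(x)=x^{-3}$ if $t\leq5$, and $w=D$ if $t=6$. Define
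\begin{equation}\label{eq:K}
 K=\sup\frac{\Pb(S\geq x)-\bP(x)}{w(x)L},
\end{equation}
where the supremum is over $x\geq t$ and all $n$ summands satisfying (\ref{eq:cond}). Summands equal to zero are allowed. If $t=6$, then $K\geq1$ by (\ref{eq:D}). \emph{If $t\leq5$, we assume that $K>K_0$} and seek a contradiction.

He and Cheng \cite{HeChe26} studied the uniform bound for identically distributed summands by adding a small point mass to a worst distribution, and used the resulting identity to restrict its support. The next lemma adapts this device to a weighted error and different distributions.

\begin{lemma}\label{lm:opt} (\texttt{Optimality})
The supremum (\ref{eq:K}) is finite and attained. For any maximizer put $k=Kw(x)$, $J_i=\Eb X_i|X_i|$,
\[ p=\Pb(S\geq x)=\bP(x)+kL,\qquad G_i(d)=\Pb(S-X_i\geq d). \]
There is a number $c$ such that, with $b=(2c+3kL)/x$, for all $i$ and $y$
\begin{equation}\label{eq:q}
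 G_i(x-y)\leq q_i(y):=p+by+c(y^2-\sigma_i^2)+k(|y|^3-\beta_i-3J_iy),
\end{equation}
with equality on the support of $X_i$. If $x>t$, then $c\leq x\varphi(x)/2$. In all cases $c\geq c_0$, where $c_0=0$ if $t\leq5$, and
\begin{equation}\label{eq:c0}
 c_0=\frac{x^2\bP(x)-2D(x)/x}{1+x^2}\in\left(-\frac{2D(x)}{x^3},\,0\right)\qquad\text{if } t=6.
\end{equation}
\end{lemma}
\textit{Proof:} If $K=1$, then $t=6$ and (\ref{eq:D}) provides a maximizer. Let $K>1$ and $0<\varepsilon<1$. If $S\geq x$ and no summand exceeds $(1-\varepsilon)x$, then one summand is at least $x/n$ and another is at least $\varepsilon x/n$. Hence
\[ \Pb(S\geq x)\leq\frac{L}{(1-\varepsilon)^3x^3}+\frac{n^4}{\varepsilon^2x^4}. \]
As $L\geq n^{-1/2}$ and $x^3w(x)\to1$, the point $x$ stays bounded along a maximizing sequence. So does $L$, since eventually $L\leq1/w(x)$. Pass to a subsequence along which $x$ converges and all $n$ laws converge weakly. The first two moments converge, $L$ is lower semicontinuous, and $\Pb(S\geq x)$ is upper semicontinuous. Thus the limit is a maximizer and $K<\infty$.

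Let $P_i$ be the laws of a maximizer. Replace them by $(1-\varepsilon)P_i+\varepsilon P_i'$, where the $P_i'$ are arbitrary laws with finite third moments. For the new sum let $p_\varepsilon=\Pb(S\geq x)$ and $z_\varepsilon=(x-\Eb S)/\sqrt{\Var S}$, and let $L_\varepsilon$ be its Lyapunov ratio after centering and scaling. The function
\[ \Psi_\varepsilon=p_\varepsilon-\bP(z_\varepsilon)-Kw(z_\varepsilon)L_\varepsilon \]
vanishes at $\varepsilon=0$ and is nonpositive whenever $z_\varepsilon\geq t$. The right derivatives at $0$ are
\begin{gather*}
 \dot p=\sum\int(G_i(x-y)-p)\,P_i'(dy),\qquad
 \dot z=-\sum\int\left(y+\tfrac x2(y^2-\sigma_i^2)\right)P_i'(dy),\\
 \dot L=\sum\int\left(|y|^3-\beta_i-3J_iy-\tfrac32L(y^2-\sigma_i^2)\right)P_i'(dy),\\
 \dot\Psi=\dot p+(\varphi(x)-KLw'(x))\dot z-k\dot L.
\end{gather*}
The pairs $(\dot\Psi,\dot z)$ form a convex set that contains the origin and misses the open positive quadrant. Point masses at $0$ give $\dot z=x/2>0$. By separation, there is $\nu\geq0$ such that $\dot\Psi+\nu\dot z\leq0$ for all choices of the $P_i'$. If $x>t$, we take $\nu=0$.

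Now take a point mass at $y$ for $P_i'$ and leave the other laws unchanged. This gives (\ref{eq:q}) with $b=\varphi(x)-KLw'(x)+\nu$ and
\[ 2c=xb-3kL=x\varphi(x)-kL\left(3+\frac{xw'(x)}{w(x)}\right)+x\nu. \]
Both sides of (\ref{eq:q}) have mean $p$ under $P_i$, so equality holds almost surely. The set of equality is closed, because $y\mapsto G_i(x-y)$ is upper semicontinuous. Hence it contains the support.

If $w=x^{-3}$, then $3+xw'/w=0$ and the claims about $c$ follow. If $w=D$, put $\Theta=1-(1+x^2)\bP(x)$. Then $\Theta'=(1+x^2)\varphi(x)-2x\bP(x)>0$ and
\[ 3+\frac{xw'}{w}=\frac{4}{1+x^4}+\frac{x\Theta'}{\Theta}>0. \]
This gives the upper bound for $c$. Cantelli's inequality gives $kL\leq\Theta/(1+x^2)$, and substitution yields $c\geq c_0$. $\blacksquare$

\medskip
From now on we work with an arbitrary maximizer and write $D$ for $D(x)$. In all cases
\begin{equation}\label{eq:k}
 k>K_0/x^3.
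\end{equation}
Since $q_i\leq1$ on the support of $X_i$, the support is compact. Denote its endpoints by $-u_i\leq0\leq v_i$. From $\Eb(v_i-X_i)(X_i+u_i)\geq0$ we get $u_iv_i\geq\sigma_i^2$. The left side of (\ref{eq:q}) is nonnegative and nondecreasing in $y$, and equality holds at $-u_i$. Therefore
\begin{equation}\label{eq:left}
 q_i(-u_i)\geq0,\qquad q_i'(-u_i)\geq0.
\end{equation}
Subtracting from $q_i$ its tangent at $-u_i$, we obtain
\begin{equation}\label{eq:top}
 G_i(x-v_i)=q_i(v_i)\geq c_0(u_i+v_i)^2+k(v_i^3+3u_i^2v_i+2u_i^3).
\end{equation}

\begin{lemma}\label{lm:ends} (\texttt{Upper endpoints})
If $v_i\geq0.6$, then
\begin{equation}\label{eq:cube}
 G_i(x-v_i)>K_0(v_i/x)^3.
\end{equation}
If $t\leq5$, then $v_i\leq hx/t$ for all $i$.
\end{lemma}
\textit{Proof:} For $t\leq5$, inequality (\ref{eq:cube}) follows from (\ref{eq:k}) and (\ref{eq:top}). For $t=6$, use $k\geq D$, (\ref{eq:c0}) and $(u+v)^2\leq1.01v^2+101u^2$. The right side of (\ref{eq:top}) is then at least
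\[ Dv_i^3\left(1-\frac{2.02}{216\cdot0.6}\right)>0.98(v_i/x)^3. \]

Let $t\leq5$ and $v_i>hx/t$. Then $v_i<x$ by (\ref{eq:cube}), since $K_0>1$. The number $d=t(1-v_i/x)$ lies in $(0,t-h)$, and $x-v_i\geq d$. By (\ref{eq:cube}) and Cantelli's inequality, $K_0(1-d/t)^3<1/(1+d^2)$. This contradicts (\ref{eq:c1}). $\blacksquare$

\subsection{A large summand}
\begin{lemma}\label{lm:large} (\texttt{Large summand})
Let $t=6$ and $\max v_i>x/2$. Then one summand is distributed as $\xi_x$ and the others vanish.
\end{lemma}
\textit{Proof:} Let $v=v_1$ be the largest of the $v_i$. Put
\[ u=u_1,\quad d=x-v,\quad S'=S-X_1,\quad \tau^2=1-\sigma_1^2,\quad L_\pm=\sum_{j\geq2}\Eb(X_j)_\pm^3. \]
We will bound $\Pb(S'<d)=1-q_1(v)$ from above by optimality and from below by moments. The two bounds are incompatible unless $\tau=0$.

\smallskip
\emph{Step 1: the position of $v$.} By (\ref{eq:cube}), $v\leq1.007x$. The derivative of $f(z)=(1-z/x)^3(1+z^2)$ has the sign of $2xz-5z^2-3$, which is positive at $z=0.7$. So the minimum of $f$ on $[0.7,x/2]$ is at an endpoint. As $f(0.7)>1.026$ and $f(x/2)\geq1.25$, we have $0.98f>1$ on this interval. By (\ref{eq:cube}) and Cantelli's inequality, $d<0.7$. Then $G_1(d)>0.98(5.3/6)^3>1/1.49$, and a second use of Cantelli's inequality gives
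\begin{equation}\label{eq:d}
 d\leq0.7\tau.
\end{equation}

\emph{Step 2: the upper bound.} Put $\chi=0$ if $\tau\leq0.7$, and $\chi=0.999$ otherwise. We claim that
\begin{equation}\label{eq:up}
 \Pb(S'<d)\leq\frac{3d}{x}-\frac{2.88d^2}{x^2}+\frac{7\tau^2}{x^4}-\chi\,\frac{L_++L_-}{x^3}.
\end{equation}
Note that $1-(v/x)^3\leq3d/x-2.88d^2/x^2$, because $d/x\leq0.12$.

First let $\tau>0.7$. We have $q_1(0)=\bP(x)+k(L_++L_-)-c\sigma_1^2$. By (\ref{eq:left}) and (\ref{eq:c0}), $q_1'(0)\geq2cu+3ku^2\geq-4D/(3x^6)$. Using (\ref{eq:Dsize}), we obtain
\begin{align*}
 q_1(v)&=q_1(0)+q_1'(0)v+cv^2+kv^3\\
 &\geq D\left(L_++L_-+v^3-\frac{2v^2}{x^3}-\frac{4v}{3x^6}\right)
 \geq\chi\,\frac{L_++L_-}{x^3}+\frac{v^3}{x^3}-\frac{3.1}{x^4}.
\end{align*}
This proves (\ref{eq:up}), as $3.1<7\tau^2$.

Now let $\tau\leq0.7$. By (\ref{eq:top}),
\[ q_1(v)\geq Q(u,v):=c_0(u+v)^2+D(v^3+3u^2v+2u^3). \]
The exact forms of $D$ and $c_0$ give
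\begin{equation}\label{eq:one}
 Q(1/x,x)=(1+x^2)\bP(x)+D(x^3+1/x)=1.
\end{equation}
The derivative $\partial Q/\partial u=2(u+v)(c_0+3Du)$ is positive for $u\geq x^{-3}$ and is at most $6Du(u+v)$. We have $u\geq(1-\tau^2)/v>x^{-3}$, and $v\geq x-0.49$ by (\ref{eq:d}). With $g(z)=Q(1/z,z)$, it follows that
\[ q_1(v)\geq g(v)-\frac{6D\tau^2(1+v^{-2})}{v}\geq g(v)-\frac{6.75\tau^2}{x^4}. \]
For $5\leq z\leq x$ we have $|c_0|\leq2D/z^3$, so
\[ \left(g(z)/z^3\right)'=|c_0|(z^{-2}+6z^{-4}+5z^{-6})-12D(z^{-5}+z^{-7})<0. \]
If $v\leq x$, this and (\ref{eq:one}) give $g(v)\geq(v/x)^3$, and (\ref{eq:up}) follows. For $z\geq x$,
\[ g'(z)=2c_0(z-z^{-3})+3D(z^2-z^{-2}-2z^{-4})\geq2.99/x. \]
If $v>x$, we therefore have $0\leq\Pb(S'<d)\leq2.99d/x+6.75\tau^2/x^4$. Hence $|d|\leq2.3\tau^2/x^3$ and $0.01|d|/x+2.88d^2/x^2\leq0.25\tau^2/x^4$. Again (\ref{eq:up}) follows.

The right side of (\ref{eq:up}) is nonnegative, so in all cases
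\begin{equation}\label{eq:dlow}
 d\geq-\frac{7\tau^2}{3x^3},\qquad v\leq1.002x.
\end{equation}
If $\tau=0$, then $v=x$ by (\ref{eq:d}) and (\ref{eq:dlow}). Also $u\geq1/x$ and $Q(u,x)\leq1$, so $u=1/x$ by (\ref{eq:one}). Then $\Eb(x-X_1)(X_1+1/x)=0$, and $X_1$ is distributed as $\xi_x$. It remains to exclude $\tau>0$.

\smallskip
\emph{Step 3: the lower endpoints.} Let $U=\max u_j$ and $W=\sum_{j\geq2}\Eb(X_j)_-^2$. We show that
\begin{equation}\label{eq:Lpm}
 L_+\leq1.002x(\tau^2-W),\qquad L_-\leq1.11W,\qquad L_-\leq0.48.
\end{equation}
The first bound follows from (\ref{eq:dlow}). Since $L_-\leq UW$, the other two are clear if $U\leq0.45$. Let $U=u_j>0.45$. The inequality $q_j'(-U)\geq0$ gives
\[ U^2+J_j\leq\frac Lx-\frac{2c}{3k}\left(U-\frac1x\right)\leq\frac Lx+\frac{4U}{3x^3}\leq\frac Lx+0.0138U^2. \]
By Lemma~\ref{lm:mom}, $U^2\leq1.229L/x$. As $L\leq\max\{U,v\}$ and $v>5$, this forces $U\leq v$, and then $U\leq1.11$. Moreover, $L\leq v(1-W)+L_-$, so
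\[ L_-^2\leq U^2W^2\leq1.232\,W^2\left(1+\frac{L_-}{6}-W\right)\leq1.232\cdot\frac4{27}\left(1+\frac{L_-}{6}\right)^3. \]
The function $z^2/(1+z/6)^3$ increases on $[0,1.11]$, and at $z=0.48$ it exceeds $0.1828>1.232\cdot4/27$. This proves (\ref{eq:Lpm}).

\smallskip
\emph{Step 4: the lower bound.} The inequality
\begin{equation}\label{eq:test}
 \mathbf 1\{z>0\}\geq3z+Az^2-Bz_+^3-B'z_-^3
\end{equation}
holds for all real $z$ if $A^2\leq12B'$ and $B\geq\max_{r>0}(Ar+3r^2-r^3)$. The maximum is attained at $r=1+\sqrt{1+A/3}$. Both conditions hold for our choice
\[ (A,B,B')=\begin{cases}(6,\ 18.4,\ 3)&\text{if }\tau\leq0.7,\\ (3.46,\ 11.8,\ 0.999)&\text{if }\tau>0.7.\end{cases} \]
Put $\zeta=d/\tau$. Then $|\zeta|\leq0.7$ by (\ref{eq:d}) and (\ref{eq:dlow}). Substitute $z=(d-S')/x$ in (\ref{eq:test}), take expectations, and apply (\ref{eq:ros}) to $-S'$ and $S'$:
\begin{equation}\label{eq:low}
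 \Pb(S'<d)\geq\frac{3d}{x}+\frac{A\tau^2(1+\zeta^2)}{x^2}
 -\frac{B(\tau^3I(\zeta)+L_-)+B'(\tau^3I(-\zeta)+L_+)}{x^3}.
\end{equation}
We have $I(0)<0.8$, $I'(0)=1.5$ and $I'''>0$. So $(I(z)-I(0)-1.5z)/z^2$ increases, and its value at $0.7$ is below $1.6$. Thus $I(z)\leq0.8+1.5z+1.6z^2$ for $z\leq0.7$.

Subtract (\ref{eq:up}) from (\ref{eq:low}), multiply by $x^2/\tau^2$ and use $x\geq6$. We get
\begin{equation}\label{eq:final}
\begin{split}
 0\geq{}&A-\frac7{36}+(A+2.88)\zeta^2-\frac{(B-\chi)L_-+(B'-\chi)L_+}{x\tau^2}\\
 &-\frac\tau6\left[(B+B')(0.8+1.6\zeta^2)+1.5(B-B')|\zeta|\right].
\end{split}
\end{equation}

Let $\tau\leq0.7$. By (\ref{eq:Lpm}), the fraction containing $L_\pm$ is at most $\max\{18.4\cdot1.11/6,\,3.006\}=3.404$. The right side of (\ref{eq:final}) is then at least
\[ 0.404-2.695|\zeta|+4.885\zeta^2. \]
Let $\tau>0.7$. The same fraction is at most $0.8641/\tau^2$. After this replacement, the right side of (\ref{eq:final}) is concave in $\tau$ for fixed $\zeta$. At $\tau=0.7$ and $\tau=1$ it is at least
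\[ 0.307-1.891|\zeta|+3.950\zeta^2\qquad\text{and}\qquad0.694-2.701|\zeta|+2.926\zeta^2, \]
respectively. All three quadratics have negative discriminants and are therefore positive. This contradicts (\ref{eq:final}). $\blacksquare$

\subsection{Small summands}
\begin{lemma}\label{lm:small} (\texttt{Small summands})
No maximizer satisfies $v_i\leq hx/t$ for all $i$.
\end{lemma}
\textit{Proof:} Suppose that one does. Then $v_i\leq x/2$ for all $i$. We first show that
\begin{equation}\label{eq:Lsmall}
 x^3L\leq t^3L_1.
\end{equation}

\emph{The case $x>t$.} Lemma~\ref{lm:opt} gives $b\leq\varphi(x)+3kL/x$ and
\[ |c|/k\leq\max\left\{\frac{x^4\varphi(x)}{2K_0},\ \frac{2}{6^3}\right\}\leq0.04. \]
By the equality in (\ref{eq:q}) and by Lemma~\ref{lm:mom},
\begin{align*}
 xp&\leq\Eb S\,\mathbf 1\{S\geq x\}=\sum\Eb X_iq_i(X_i)\\
 &=b+c\sum\Eb X_i^3+k\sum\left(\Eb X_i|X_i|^3-3J_i\sigma_i^2\right)
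 \leq\varphi(x)+kL\left(\frac3x+0.04+\frac x2\right).
\end{align*}
Substitute $p=\bP(x)+kL$ and use the bound $\varphi(x)\leq(x+1/x)\bP(x)$. This gives
\[ kL\left(\frac x2-\frac3x-0.04\right)\leq\frac{\bP(x)}{x}. \]
For $x\geq3.18$ the bracket exceeds $1/x$, so $kL\leq\bP(x)$. The function $x^6\bP(x)$ decreases on this range. Hence (\ref{eq:Lsmall}) follows from (\ref{eq:k}) and (\ref{eq:c2}).

\emph{The case $x=t$.} Here $X_i\leq h$ for all $i$. The function $M$ in (\ref{eq:M}) is convex. Indeed, differentiation of $\Eb f(\varsigma Z+h(N_\lambda-\lambda))$ in $\lambda$ replaces $f$ by
\[ \mathcal Af(z)=f(z+h)-f(z)-hf'(z)=h^2\int_0^1(1-r)f''(z+rh)\,dr. \]
For $f(z)=(z-a)_+^3$ the function $\mathcal Af$ is convex, so $\mathcal A^2f\geq0$. Therefore (\ref{eq:c4}) holds on the whole of $[\ell_1,\ell_2]$. If $L$ lies in such an interval, then Markov's inequality and (\ref{eq:bh}) give
\begin{equation}\label{eq:good}
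 p\leq\frac{M(L)}{(t-a)^3}\leq\bP(t)+\frac{K_0L}{t^3}.
\end{equation}
The outer inequality in (\ref{eq:good}) also holds for $L>L_2$. If $L_2=h$, we apply (\ref{eq:bh}) with $\ell=h$, which is allowed because $\sum\Eb(X_i)_+^3\leq h$. Otherwise (\ref{eq:ros}) and step~5 of Algorithm~1 give $t^3p\leq0.8+L\leq K_0L$. This outer inequality contradicts (\ref{eq:k}). So $L<L_1$, and (\ref{eq:Lsmall}) is proved.

Thus $L\leq L_1\leq0.027$. The function $(L-\sigma^3)(1-\sigma^2)^{-3/2}$ is largest at $\sigma=L$. Applying (\ref{eq:be}) to the standardized sum $S-X_i$, we get for $d\geq0$
\begin{equation}\label{eq:Gi}
 G_i(d)\leq\bP(d)+\frac{0.56L}{\sqrt{1-L^2}}\leq\bP(d)+0.57L.
\end{equation}
We claim that
\begin{equation}\label{eq:between}
 \left(\bP(x-v)+0.57L\right)^{1/3}\leq K_0^{1/3}\,v/x\qquad\text{for } 0.6\leq v\leq hx/t.
\end{equation}
At $v=0.6$ this follows from (\ref{eq:c3}) and (\ref{eq:Lsmall}), because $x^3\bP(x-0.6)$ decreases. At $v=hx/t$ it follows from (\ref{eq:c3}), because $x-v\geq t-h$. The left side is convex in $v$. To see this, note that $(\bP^{1/3})''(z)$ has the sign of $3z\bP(z)-2\varphi(z)$, which is positive for $z>\sqrt2$. Here $x-v\geq x/2>\sqrt2$, and $r\mapsto(r^3+0.57L)^{1/3}$ is convex and increasing for $r\geq0$. This proves (\ref{eq:between}).

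By (\ref{eq:cube}), (\ref{eq:Gi}) and (\ref{eq:between}), $v_i<0.6$ for all $i$. So $S=T$ in Lemma~\ref{lm:trunc}. That lemma and (\ref{eq:c2}) give $kL=p-\bP(x)\leq K_0L/x^3$, contrary to (\ref{eq:k}). $\blacksquare$

\medskip
\noindent\textit{Proof of Theorems \ref{th:exact} and \ref{th:table}:} Since $X_i$ may be replaced by $-X_i$, it suffices to bound $\Pb(S\geq x)-\bP(x)$ and $\bP(x)-\Pb(S>x)$ from above for $x\geq t$.

Consider the first difference. For $t\leq5$, Lemmas~\ref{lm:opt}, \ref{lm:ends} and \ref{lm:small} show that the assumption $K>K_0$ is false. For $t=6$ we have $hx/t=x/2$. By Lemmas~\ref{lm:large} and \ref{lm:small}, every maximizer consists of one summand distributed as $\xi_x$ and $n-1$ zeros. Hence $K=1$ by (\ref{eq:D}), and the cases of equality are as stated.

The second difference is at most $K_0L/x^3$ for every $t$ in Table~\ref{tb:two}. If $L\leq0.027$, this follows from $S\geq T$, Lemma~\ref{lm:trunc} and (\ref{eq:c2}). If $L>0.027$, then $x^3\bP(x)\leq t^3\bP(t)\leq K_0L$ by (\ref{eq:c2}). For $t=6$ we also have $K_0/x^3<D(x)$.

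As $n$ was arbitrary, (\ref{eq:main}) and the bounds for $t\leq5$ are proved. Finally, (\ref{eq:Dsize}) gives $C(6)\leq1$, and letting $x\to\infty$ in (\ref{eq:D}) gives $C(t)\geq1$ for every $t$. $\blacksquare$

\section{Concluding Remarks}
Theorem~\ref{th:exact} gives an explicit confidence bound for a sample mean. Let $Y_1,\ldots,Y_n$ be independent and identically distributed, with mean $\theta$, variance $1$ and $\rho=\Eb|Y_1-\theta|^3<\infty$. If $\sqrt n\,\varepsilon\geq6$, then
\[ \Pb\left(\left|\frac1n\sum_{i=1}^nY_i-\theta\right|\geq\varepsilon\right)
 \leq2\left(\bP(\sqrt n\,\varepsilon)+\frac{\rho}{n^2\varepsilon^3}\right). \]
If $3.18\leq\sqrt n\,\varepsilon<6$, the last term is multiplied by the appropriate constant from Table~\ref{tb:one}.

The conjecture of Bentkus holds for $|x|\leq1.21$ by (\ref{eq:be}) and for $|x|\geq6$ by Theorem~\ref{th:exact}. We have not proved it for $1.21<|x|<6$. The threshold $6$ comes from the estimates in Lemma~\ref{lm:large}. We do not claim that it is optimal, or that the constants in Table~\ref{tb:one} are optimal for $t\leq5$.

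\end{document}
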